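# A dimension count for BFGS-like updates of constraint preconditioners

Claude

*Autonomous unpublished manuscript*

**Summary**

Bergamaschi, De Simone, di Serafino, and Martínez introduced a BFGS-like update of constraint preconditioners (CPs) for symmetric Karush-Kuhn-Tucker (KKT) matrices with $m$ independent constraints and zero (2,2) block. The update uses $q$ vectors whose primal parts are linearly independent and lie in the null-space of the constraint matrix. For positive definite (1,1) blocks, they proved that the result is again a CP and that the preconditioned matrix has the eigenvalue 1 with algebraic multiplicity at least $2m+q$. We give a short, self-contained proof, in which all these eigenvalues come from one dimension count. It needs no null-space basis, no reduced eigenvalue problem, and no earlier result on the spectrum of CPs. Positive definiteness is replaced by the nonsingularity of the three matrices inverted in the update formulas. When the (1,1) blocks are positive definite on the null-space of the constraint matrix, a second short argument shows that the update preserves this property and bounds the other eigenvalues.

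**KEYWORDS**

BFGS-like updates, constraint preconditioners, eigenvalue multiplicity, KKT linear systems

## 1 | INTRODUCTION

An interior point method for a convex quadratic program with $n$ variables and $m$ equality constraints solves a sequence of Karush-Kuhn-Tucker (KKT) linear systems, with matrices of the form

$$
H=\begin{bmatrix} G & A^T\\ A & 0\end{bmatrix}. \tag{1}
$$

Here $G\in\mathbb R^{n\times n}$ is symmetric and varies along the sequence, while $A\in\mathbb R^{m\times n}$ is fixed and has rank $m$. A constraint preconditioner (CP) replaces $G$ by a more convenient matrix and retains the other blocks. Since factorizing a new CP for every system can be expensive, it is natural to modify one that is already available.

The spectrum of a constraint-preconditioned matrix was studied by Lukšan and Vlček [1] and by Keller et al. [2], whose analysis was extended by Loghin [3]. There are $2m$ unit eigenvalues, and the other $n-m$ solve a generalized eigenvalue problem on the null-space of $A$. On the updating side, BFGS formulas with several secant equations go back to Schnabel [4]. They were developed as preconditioners for symmetric positive definite (SPD) matrices by Gratton et al. [5], for sequences of symmetric systems by Gower and Gondzio [6], and for symmetric indefinite matrices by Gratton et al. [7]. An update along $q$ independent vectors provides $q$ unit eigenvalues.

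Bergamaschi et al. [8] showed that the two contributions add up when the (1,1) blocks are SPD and the primal parts of the $q$ vectors are independent and lie in the null-space of $A$. Their main result [8, Theorems 3 and 4] states that the updated matrix is a CP and yields at least $2m+q$ unit eigenvalues. Their proof computes the updated (1,1) block and restricts it to the null-space of $A$. There it agrees with an auxiliary matrix, which is shown to be SPD by the Sherman–Morrison–Woodbury formula. The spectral theorem for CPs is then invoked, and $q$ eigenvectors are found for the reduced problem. We are not aware of another proof of this result.

In this article, we replace that chain by a rank estimate. Let $T$ be the identity minus the preconditioned matrix. The range of $T$ lies in a subspace of dimension $n$, and $T$ annihilates $m+q$ independent vectors of that same subspace. Therefore $T^2$ has rank at most $n-m-q$, which gives the multiplicity.

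The ingredients are familiar. The subspace is the one underlying projected conjugate gradient methods [9], and the annihilated vectors are known eigenvectors [2, 5, 8]. Our contribution is to combine them in a count that makes the spectral theory of CPs, and the definiteness assumptions, unnecessary.

Section 2 defines the update, and Section 3 proves the main result. Section 4 treats definiteness and the nonunit eigenvalues, and is not needed for Section 3. Together, these sections recover Theorems 2–5 of [8]. Section 5 contains two examples, and Section 6 concludes.

We write $I$ for an identity matrix, $\operatorname{null}(M)$ for the null-space of $M$, and $u^*$ for the conjugate transpose of $u$. A vector $u$ with $n+m$ entries is split into its first $n$ entries, $u_1$, and its last $m$ entries, $u_2$. The case $m=0$ is allowed, with $\operatorname{null}(A)=\mathbb R^n$.

## 2 | CONSTRAINT PRECONDITIONERS AND THEIR UPDATES

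A CP for $H$ is a symmetric nonsingular matrix with the same last $m$ rows as $H$. We fix a "seed" CP and a matrix of update directions,

$$
\widehat B=\begin{bmatrix}\widehat E & A^T\\ A&0\end{bmatrix},
\qquad
S=\begin{bmatrix}S_1\\ S_2\end{bmatrix},
\qquad S_1\in\mathbb R^{n\times q},\quad S_2\in\mathbb R^{m\times q},
$$

and assume that

$$
AS_1=0,\qquad S^THS \ \text{ and }\ S^T\widehat BS\ \text{ are nonsingular}. \tag{2}
$$

The first condition gives $S^THS=S_1^TGS_1$ and $S^T\widehat BS=S_1^T\widehat ES_1$, so (2) implies $\operatorname{rank}(S_1)=q$.

The setting of [8] is a special case. There, $G$ and $\widehat E$ are SPD, $AS_1=0$, and $\operatorname{rank}(S_1)=q$. Both matrices in (2) are then SPD, and $\widehat B$ is nonsingular because $\widehat E$ and $A\widehat E^{-1}A^T$ are SPD.

Setting

$$
R=S(S^THS)^{-1}S^T,\qquad \widehat R=S(S^T\widehat BS)^{-1}S^T,
$$

we can write the direct and inverse updates [8, Equations (20) and (21)] as

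$$
B_{upd}=\widehat B+HRH-\widehat B\widehat R\widehat B, \tag{3}
$$

$$
P_{upd}=R+(I-RH)\widehat B^{-1}(I-HR). \tag{4}
$$

The matrices $R$ and $\widehat R$ are symmetric and, by definition, satisfy

$$
RHS=\widehat R\widehat BS=S. \tag{5}
$$

## 3 | UNIT EIGENVALUES OF THE PRECONDITIONED MATRIX

The following theorem contains Theorems 2, 3, and 4 of [8]. That (4) is the inverse of (3) is a standard property of BFGS formulas, but we check it so that the proof relies on no quoted result.

**Theorem 1.** *Let $H$ be the matrix in (1), with $G$ symmetric and $\operatorname{rank}(A)=m$. Let $\widehat B$ be a CP for $H$, and let $S$ satisfy (2). Then $B_{upd}$ is a CP for $H$ with inverse $P_{upd}$. Moreover, $P_{upd}HS=S$, and $P_{upd}H$ has the eigenvalue 1 with algebraic multiplicity at least $2m+q$.*

*Proof.* The last $m$ rows of $HS$ and of $\widehat BS$ equal $AS_1=0$. Hence the two symmetric corrections in (3) leave the last $m$ rows and columns of $\widehat B$ unchanged.

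By (5), we have $B_{upd}S=HS$. Transposing gives $S^TB_{upd}=S^TH$, and hence $RB_{upd}=RH$. Therefore

$$
P_{upd}B_{upd}=RH+(I-RH)\widehat B^{-1}(B_{upd}-HRH)=RH+(I-RH)(I-\widehat R\widehat B)=I,
$$

where the last step uses $(I-RH)S=0$. Thus $B_{upd}$ is a CP with inverse $P_{upd}$, and $P_{upd}HS=S$.

Now let $T=I-P_{upd}H$, so that

$$
B_{upd}T=B_{upd}-H, \tag{6}
$$

and consider the subspaces

$$
\mathcal N=\operatorname{null}\begin{bmatrix}A&0\end{bmatrix},
\qquad
\mathcal V=\operatorname{range}\begin{bmatrix}S_1&0\\ S_2&I\end{bmatrix}
$$

of $\mathbb R^{n+m}$. They have dimensions $n$ and $m+q$, respectively, and $\mathcal V\subseteq\mathcal N$ because $AS_1=0$.

The last $m$ rows of (6) read $[A\ \ 0]\,T=0$, so the range of $T$ lies in $\mathcal N$. Furthermore, $B_{upd}$ and $H$ have the same product with $S$ and the same last $m$ columns, so (6) shows that $T$ vanishes on $\mathcal V$. Consequently,

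$$
\operatorname{rank}(T^2)\le\dim T(\mathcal N)\le\dim\mathcal N-\dim\mathcal V=n-m-q. \tag{7}
$$

Since $T$ has order $n+m$, the null-space of $T^2=(I-P_{upd}H)^2$ has dimension at least $2m+q$. It is contained in the generalized eigenspace of $P_{upd}H$ for the eigenvalue 1, which proves the claim. □

The count explains the form of the bound. The last $m$ rows shared by $B_{upd}$ and $H$ contribute $m$, the last $m$ shared columns contribute another $m$, and the secant equations contribute $q$. With $q=0$, the same argument gives the $2m$ unit eigenvalues of [1, 2].

## 4 | DEFINITENESS AND BOUNDS ON THE OTHER EIGENVALUES

To use a CP with the conjugate gradient method, one asks that $G$ and the (1,1) block of the CP be positive definite on $\operatorname{null}(A)$ [9]. In [8], this property of $B_{upd}$ is established within the proof of Theorem 3, while eigenvalue bounds are deduced separately from an interlacing theorem of Gratton et al. [5].

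We obtain both from the classical description of a Schur complement as a minimum (see, e.g., Anderson [10]). For SPD matrices, a related splitting of the quadratic form is used in [6, Section 2.3]. The preservation of two-sided matrix inequalities by BFGS updates is also known in that setting [11, 12].

**Theorem 2.** *In addition to the hypotheses of Theorem 1, assume that $G$ and $\widehat E$ are positive definite on $\operatorname{null}(A)$, and choose $0<\alpha\le\beta$ such that*

$$
\alpha\,x^T\widehat Ex\le x^TGx\le\beta\,x^T\widehat Ex,\qquad x\in\operatorname{null}(A). \tag{8}
$$

*Let $E_+$ be the (1,1) block of $B_{upd}$. Then*

$$
\min\{\alpha,1\}\,x^TE_+x\le x^TGx\le\max\{\beta,1\}\,x^TE_+x,\qquad x\in\operatorname{null}(A). \tag{9}
$$

*In particular, $E_+$ is positive definite on $\operatorname{null}(A)$. Furthermore, every eigenvalue of $P_{upd}H$ other than 1 lies in $[\alpha,\beta]$.*

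*Proof.* We use complex vectors, to which (8) extends by taking real and imaginary parts. If $Au_1=0$, then

$$
u^*Hu=u_1^*Gu_1,\qquad u^*\widehat Bu=u_1^*\widehat Eu_1,\qquad u^*B_{upd}u=u_1^*E_+u_1. \tag{10}
$$

Fix such a vector $u$. The matrices $S^THS=S_1^TGS_1$ and $S^T\widehat BS=S_1^T\widehat ES_1$ are SPD. Hence $\gamma=u^*HRHu\ge0$, and completing the square gives

$$
\begin{aligned}
\varphi&:=u^*(H-HRH)u=\min_{c\in\mathbb C^q}\,(u+Sc)^*H(u+Sc),\\
\widehat\varphi&:=u^*(\widehat B-\widehat B\widehat R\widehat B)u=\min_{c\in\mathbb C^q}\,(u+Sc)^*\widehat B(u+Sc).
\end{aligned}
$$

Since $A(u_1+S_1c)=0$, we can apply (8) and (10) to $u+Sc$ and minimize over $c$. This yields

$$
0\le\alpha\widehat\varphi\le\varphi\le\beta\widehat\varphi. \tag{11}
$$

By (3) and (10),

$$
u_1^*Gu_1=\varphi+\gamma,\qquad u_1^*E_+u_1=\widehat\varphi+\gamma, \tag{12}
$$

and (9) follows.

Finally, let $Hu=\lambda B_{upd}u$ with $u\ne0$ and $\lambda\ne1$. The last $m$ rows give $Au_1=0$. Multiplying by $S^T$ and using $S^TB_{upd}=S^TH$ gives $S^THu=0$, so $\gamma=0$. Also $u_1\neq0$, since otherwise $Hu=B_{upd}u\ne0$ would force $\lambda=1$. Thus (10) and (12) give $0<\varphi=\lambda\widehat\varphi$, and (11) shows that $\lambda\in[\alpha,\beta]$. □

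Theorem 5 of [8] concerns an auxiliary matrix of order $n$. It follows from the case without constraints.

**Corollary 1.** *Let $G$ and $\widehat E$ be SPD, let $S_1\in\mathbb R^{n\times q}$ have rank $q$, and set*

$$
E_{upd}=\widehat E+GS_1(S_1^TGS_1)^{-1}S_1^TG-\widehat ES_1(S_1^T\widehat ES_1)^{-1}S_1^T\widehat E.
$$

*Then $E_{upd}$ is SPD, and every eigenvalue $\lambda$ of $E_{upd}^{-1}G$ satisfies*

$$
\min\{\lambda_{\min}(\widehat E^{-1}G),1\}\le\lambda\le\max\{\lambda_{\max}(\widehat E^{-1}G),1\}.
$$

*Proof.* Apply Theorem 2 with $m=0$, $H=G$, $\widehat B=\widehat E$, and $S=S_1$, taking $\alpha$ and $\beta$ to be the smallest and largest eigenvalues of $\widehat E^{-1}G$. □

## 5 | EXAMPLES

We first show that the bound in Theorem 1 is attained whenever $m+q\le n$, and that the multiplicity must be read as algebraic. Take $G=I$, $\widehat E=2I$, $A=[I\ \ 0]$, and $S_2=0$, and let $S_1$ consist of the last $q$ columns of the identity. Then $E_+=2I-S_1S_1^T$, and

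$$
\det(H-\lambda B_{upd})=(-1)^m(1-\lambda)^{2m+q}(1-2\lambda)^{n-m-q}.
$$

The eigenvalue 1 therefore has algebraic multiplicity exactly $2m+q$. Since $B_{upd}-H$ has rank $n-q$, its geometric multiplicity is only $m+q$. This is why the estimate (7) involves $T^2$ rather than $T$.

The second example shows why it is useful to assume definiteness only on $\operatorname{null}(A)$. Take $n=2$, $m=q=1$, $G=2I$, $\widehat E=I$, $A=[1\ \ 0]$, and $S=[0\ \ 1\ \ 2]^T$. Then

$$
E_+=I+\frac12\begin{bmatrix}4&4\\4&4\end{bmatrix}-\begin{bmatrix}4&2\\2&1\end{bmatrix}
=\begin{bmatrix}-1&0\\0&2\end{bmatrix}.
$$

One update can thus turn an SPD (1,1) block into an indefinite one. Definiteness on $\operatorname{null}(A)$ survives by Theorem 2. Hence both theorems remain available when the updated CP is used as the next seed, as in the DOUBLE procedure of [8].

## 6 | CONCLUSIONS

The $2m+q$ unit eigenvalues found by Bergamaschi et al. follow from the rank–nullity theorem, applied to the square of $I-P_{upd}H$. For a symmetric KKT matrix (1), a seed CP, and directions with $AS_1=0$, the proof works whenever the update formulas are defined. If the (1,1) blocks are positive definite on $\operatorname{null}(A)$, a comparison of two minima also gives the preservation of this property and bounds on the other eigenvalues.

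The count (7) uses only that $B_{upd}$ is a CP satisfying $B_{upd}S=HS$, with $AS_1=0$ and $\operatorname{rank}(S_1)=q$. It therefore applies unchanged to any other update with these properties.
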